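# Locally Stable Storage of 0.54n Patterns in Autocorrelation Associative Memory Using a Fixed Nonmonotonic Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**—*For a piecewise linear nonmonotonic neuron, Yoshizawa, Morita, and Amari estimated the absolute capacity of the autocorrelation memory at* $0.4n$*, with an upper bound of* $0.5n$*, where n is the number of neurons. The slope of that neuron is tuned to the number m of patterns, and its equilibria are only neutrally stable. We keep the memory matrix, the recalling equation, and the readout, and change only the output function. For every* $a_0\in(0,0.54)$ *we construct a piecewise linear output function, with many pieces but independent of n and m, that has the following property. With probability tending to one, for every m between* $a_0n$ *and* $0.54n$*, each of m random binary patterns is the exact sign pattern of a locally exponentially stable equilibrium. Recall from corrupted inputs is not treated. We also prove that, for* $m/n\to a\in(0,0.6)$*, the original neuron with a fixed slope parameter* $0<k<1/a$ *stores no pattern exactly, with probability tending to one.*

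**Keywords**—Autocorrelation associative memory, Absolute capacity, Nonmonotonic neuron, Step function, Exponential stability, Sections of the cube.

## 1. INTRODUCTION

An autocorrelation memory of $n$ threshold neurons holds about $0.14n$ random patterns when a few wrong bits are tolerated (Amit, Gutfreund, & Sompolinsky, 1985; Hopfield, 1982). When every bit must be correct, the number falls to order $n/\log n$ (McEliece, Posner, Rodemich, & Venkatesh, 1987). The latter quantity is called the absolute capacity.

Morita (1993) found by simulation that a nonmonotonic output function gives errorless recall of a number of patterns proportional to $n$. Yoshizawa, Morita, and Amari (1993) analyzed the output function $\operatorname{sgn}(u)-ku$ with $k=n/m$, where $m$ is the number of patterns. They measured capacity by the existence of a stable equilibrium in the quadrant of a pattern. By replacing a simplex with a circular cone, they obtained the estimate $0.398n$ and the upper bound $0.5n$.

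Other output functions have been studied mostly by nonrigorous methods of statistical physics. Shiino and Fukai (1993) found a phase in which the cross-talk noise vanishes and recall is errorless. Brunel and Zecchina (1994) obtained $0.41n$ for an optimized response function. Tanaka, Kakiya, and Okada (2000) computed $0.489n$ for the existence of a retrieval state, with errors allowed and stability not required. Kabashima and Mimura (2025) obtained $0.36n$ for dynamical recall with Morita's function. For two-stage neurons, Yanai and Amari (1996) derived a capacity of order $n/\sqrt{\log n}$.

Three limitations remain. All these values are at most $0.5n$. The piecewise linear neuron has to be retuned whenever $m$ changes. Finally, the tuned equilibria are neutrally stable, and we shall see in Section 6 that lowering $k$ by a fixed amount destroys them.

This paper removes the three limitations together, for capacity in the sense of existence and local stability of equilibria. The main result is Corollary 8: for any fixed $a_0>0$, one output function stores all the patterns exactly, with probability tending to one, for every $m$ between $a_0n$ and $0.54n$. The proof applies to $\pm1$ patterns and uses no self-coupling. The equilibria of Yoshizawa et al. cancel the cross-talk completely. Ours retain a part of it, and a fine step structure in the output function makes them stable.

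## 2. AUTOCORRELATION MEMORY WITH A STEPPED NEURON

Let $S$ be an $n\times m$ matrix of independent unbiased signs. Its columns $s^{(1)},\dots,s^{(m)}$ are the memorized patterns. The memory matrix, whose diagonal is zero, and the recalling dynamics are

$$W=\frac1nSS^T-\frac mnI,\tag{1}$$

$$\frac{du}{dt}=-u+Wf(u).\tag{2}$$

Scalar functions act on vectors componentwise, and the pattern read from $u$ is $\operatorname{sgn}(u)$. Except in Section 6, we use

$$f(u)=\beta(u)-ku,\qquad k=\frac1{10},\tag{3}$$

where $\beta$ is an odd step function with finitely many jumps.

We say that a pattern $s$ is *stored with margin* $\kappa>0$ if eqn (2) has an equilibrium $u$ such that, for every $i$, $s_iu_i>\kappa$ and $\beta$ is constant on $(u_i-\kappa,u_i+\kappa)$. Section 7 shows that such an equilibrium is exponentially stable.

Since $f$ is odd, we may change the signs of the neurons so that the pattern under study is $\mathbf 1=(1,\dots,1)^T$. Then

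$$W=\frac1n\mathbf 1\mathbf 1^T+A^TA-\frac mnI,\tag{4}$$

where $A$ is an $(m-1)\times n$ matrix with independent entries $\pm n^{-1/2}$. We call this the *binary model*. As a tool we also use the *Gaussian model*, in which the entries of $A$ are $N(0,1/n)$.

Throughout, $m\le0.6n$ and $n$ is sufficiently large. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants that may change from line to line. In both models the standard bound $\|A\|\le2$, which implies $\|S\|^2\le5n$, fails with probability at most $e^{-cn}$. We use it without further mention.

## 3. EQUILIBRIUM STATES OF THE STEPPED MODEL

Since $I+kW\succeq0.94I$, we can define

$$R=(I+kW)^{-1},\qquad T=WR.\tag{5}$$

The matrix $T$ is symmetric, and $\|T\|\le10$.

THEOREM 1. *A vector $u$ is an equilibrium of eqn (2) if and only if $u=T\beta(u)$. In that case, for every $\rho>0$, the vector $\rho u$ is an equilibrium for the step function $\rho\beta(\cdot/\rho)$.*

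*Proof.* For any vectors $u,b$ and $x=b-ku$,

$$u-Wx=(I+kW)(u-Tb).\tag{6}$$

Taking $b=\beta(u)$ proves the first assertion, and the second follows by linearity. ■

When $m/n\to a$, the spectral distribution of $W$ tends to a shifted Marchenko–Pastur law $\mu_a$ with mean $0$ and variance $a$. Put

$$\tau(a)=-\int\frac{w}{1+kw}\,d\mu_a(w).$$

This function is continuous, and it is positive by Jensen's inequality. The next theorem shows that $-\tau$ is the feedback which a neuron receives through the others. It also shows that a small group of neurons can turn a small mean square error into a uniformly small error. Let $T^\circ$ be the off-diagonal part of $T$.

THEOREM 2. *Fix $a_0\in(0,0.6)$ and $\varphi,\kappa\in(0,1]$, and let $F=\{i:i\le\varphi n\}$. There are $\theta,c>0$ such that, in both models and for $a_0n\le m\le0.6n$, the following hold with probability at least $1-e^{-n^c}$.*

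(a) *$|T_{ii}+\tau(m/n)|\le\kappa$ for all $i$.*

(b) *For every $r$ with $|r|\le\theta\sqrt n$ there is $z\in\{-1,0,1\}^n$, supported in $F$, with $\|T^\circ z-r\|_\infty\le\kappa$.*

(c) *For every $x\in\mathbb R^n$ there is $z\in\mathbb Z^n$ with $\|z-x\|_\infty+\|T(z-x)\|_\infty\le C$, where $C$ depends only on $a_0$.*

*Proof.* See Appendix A.

Because of (b), it will be enough to solve the equilibrium equation approximately. For that purpose we may use Gaussian patterns.

THEOREM 3. *There is an absolute constant $C_0$ with the following property. Fix $a\in(0,0.6)$ and $\varepsilon,B>0$, and let $\mathcal X_n\subset[-B,B]^{2n}$ be deterministic compact sets of pairs $(u,x)$. Suppose that in the Gaussian model with $m=\lfloor an\rfloor$,*

$$\min_{(u,x)\in\mathcal X_n}|u-Wx|\le\varepsilon\sqrt n$$

*with probability at least $1/2$ for all large $n$. Then there are $\delta,c>0$ such that, in the binary model with $|m/n-a|\le\delta$, this minimum is at most $C_0\varepsilon\sqrt n$ with probability at least $1-e^{-cn}$.*

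*Proof.* See Appendix B.

## 4. ESTIMATES OF THE SET OF APPROXIMATE EQUILIBRIA

In this section we use the Gaussian model with $m=\lfloor an\rfloor$ and $0<a<0.6$. Expectations of scalar functions refer to a standard normal variable $g$, whose distribution function is $\Phi$.

### 4.1. An Approximate Equilibrium with Residual Cross-Talk

A *profile for $a$* is a Lipschitz function $X$ such that

$$d:=-EX'\in(0,a),\qquad EX^2=a,\qquad EX'^2<a.\tag{7}$$

Its *potential* is

$$U(g)=M+\sigma g-dX(g),\qquad M=EX,\quad\sigma=a-d.\tag{8}$$

The three terms of $U$ are the signal, the cross-talk noise, and the reaction to the neuron's own output. This is the decomposition of Shiino and Fukai (1993). The last condition in eqn (7) is of the type introduced by de Almeida and Thouless (1978).

THEOREM 4. *For every profile there is a vector $\boldsymbol g=\boldsymbol g(A)\in\mathbb R^n$ such that, in probability, its empirical distribution tends to $N(0,1)$ in quadratic Wasserstein distance and*

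$$|U(\boldsymbol g)-WX(\boldsymbol g)|=o(\sqrt n),\qquad |AX(\boldsymbol g)|^2/n\to\sigma^2.$$

*Proof.* See Appendix C.

### 4.2. Estimate by a Section of the Cube

Suppose that $U$ is piecewise linear with finitely many pieces, none of slope $0$ or $\sigma$. Then neither $U'$ nor $X'$ vanishes. Using right derivatives at break points, define

$$D=\operatorname{diag}\bigl(X'(g_i)/U'(g_i)\bigr),\qquad L=I-(D+kI)T,\tag{9}$$

$$\Sigma=E\log\frac{|U'|}{\sigma}+a\log\frac\sigma a+d.\tag{10}$$

If the vector $b$ is displaced by $v$, the potential $Tb$ is displaced by $Tv$. The vector $Lv$ measures the resulting departure from the curve $g\mapsto(U(g),X(g)+kU(g))$.

THEOREM 5. *For such a profile and every $\eta>0$ there is $K\ge1$ such that, with probability tending to one, the polytope*

$$\mathcal K=\{v:\ \|Lv\|_\infty\le\tfrac12,\ \|v\|_\infty\le K,\ \|Tv\|_\infty\le K\}$$

*has volume at least $\exp\{n(\Sigma-k^2a-\eta)\}$.*

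*Proof.* See Appendix D.

## 5. ESTIMATE OF THE MEMORY CAPACITY

We call a profile as in Section 4.2 *admissible* if $U$ is positive, if for some $g_0<0$ it decreases on $(-\infty,g_0]$ and increases on $[g_0,\infty)$, and if

$$\Sigma>k^2a+h(p),\qquad p=\Phi(g_0),\tag{11}$$

where $h(p)=-p\log p-(1-p)\log(1-p)$.

The idea behind this condition is as follows. Restrict the values of $\beta$ to a lattice of spacing $1/Q$, and let $\beta$ cycle rapidly through about $Q$ values near each of the two branches of the curve. The polytope $\mathcal K$ supplies about $Q^n\operatorname{vol}\mathcal K$ candidate states. Each of them agrees with $\beta$ at all neurons with probability about $Q^{-n}e^{-nh(p)}$. Condition (11) makes the product exponentially large.

THEOREM 6. *Suppose that $a\in(0,0.6)$ has an admissible profile. Then there are an odd step function $\beta$ and constants $\delta,\kappa,c>0$ such that, whenever $|m/n-a|\le\delta$, all $m$ binary patterns are stored with margin $\kappa$ with probability at least $1-e^{-n^c}$. For some constant $B$, the support of $\beta$ and the intervals $(u_i-\kappa,u_i+\kappa)$ of these equilibria lie in $\{1<|u|<B\}$.*

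*Proof.* See Appendix E.

It remains to find admissible profiles, which is a one-dimensional problem.

THEOREM 7. *Every $a\in(0,0.54]$ has an admissible profile.*

*Proof.* See Appendix F.

Combining the two theorems gives the main result.

COROLLARY 8. *For every $a_0\in(0,0.54)$ there are an output function of the form (3) and constants $\kappa,c>0$, all depending only on $a_0$, with the following property. For large $n$, with probability at least $1-e^{-n^c}$, for every integer $m$ with*

$$a_0n\le m\le0.54n,$$

*the memory built from the first $m$ random binary patterns stores each of them with margin $\kappa$.*

*Proof.* Theorems 6 and 7 give an open interval of ratios around every $a\in[a_0,0.54]$. Finitely many of them cover $[a_0,0.54]$. Let $\beta_j$ and $B_j$ be the corresponding step functions and bounds. Choose $\rho_j\ge1$ so that the intervals $[\rho_j,\rho_jB_j]$ are disjoint, and put

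$$\beta(u)=\sum_j\rho_j\beta_j(u/\rho_j).$$

By Theorem 1, each equilibrium obtained for $\beta_j$ becomes an equilibrium for $\beta$ when multiplied by $\rho_j$, and its margin does not decrease. A union bound over $m$ completes the proof. ■

This does not conflict with the bound $0.5n$ of Yoshizawa et al. (1993), which concerns their particular output function. It shows that the bound is not a limitation of the matrix (1) or of the dynamics (2).

## 6. THE CASE $\beta=\operatorname{sgn}$

In this section $f(u)=\operatorname{sgn}(u)-ku$, and $k>0$ is arbitrary. An equilibrium inside a quadrant is then asymptotically stable only if $k<n/m$. Within their cone approximation, Yoshizawa et al. (1993, Theorem 7) concluded that an equilibrium survives when $k$ is moved slightly away from $n/m$. In the exact model this fails for any fixed decrease of $k$.

THEOREM 9. *Fix $a\in(0,0.6)$ and $0<k<1/a$, and let $m/n\to a$. With probability tending to one, eqn (2) with $f(u)=\operatorname{sgn}(u)-ku$ has no equilibrium in the quadrant of any memorized pattern.*

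*Proof.* By continuity, there is $d\in(0,a)$ with $d/(a-d+d^2)=k$. The function $X(g)=\sqrt{a-d^2}-dg$ is a profile. Its potential is $U(g)=M(1-d)+(\sigma+d^2)g$, and $X+kU$ equals a constant $c_1>0$.

Let $\hat{\boldsymbol g}$ be the vector of Theorem 4 clipped at a large level, and put $u=U(\hat{\boldsymbol g})/c_1$. With probability tending to one, the negative part of $u$ satisfies $|u_-|\ge\eta\sqrt n$, where $\eta>0$ does not depend on the level. Given $\varepsilon>0$, a sufficiently large level also gives $|u-W(\mathbf 1-ku)|\le\varepsilon\sqrt n$.

By Theorem 3, with probability at least $1-e^{-cn}$ the binary model has a vector $u$ with

$$|u_-|\ge\eta\sqrt n,\qquad |(I+kW)u-W\mathbf 1|\le C_0\varepsilon\sqrt n.$$

An equilibrium $u^e$ in the quadrant of $\mathbf 1$ would satisfy $(I+kW)u^e=W\mathbf 1$. Hence $|u-u^e|\le C_0\varepsilon\sqrt n/(1-km/n)$. For small $\varepsilon$ this contradicts $u^e\ge0$. A union bound over the patterns finishes the proof. ■

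## 7. STABILITY OF THE STORED PATTERNS

We return to eqn (3). Let $u^e$ be an equilibrium with margin $\kappa$, and put $z=u-u^e$. In the ball $|z|<\kappa$, eqn (2) is exactly

$$\frac{dz}{dt}=-(I+kW)z.$$

Thus the ball is invariant, and

$$|z(t)|\le e^{-0.94t}|z(0)|.\tag{12}$$

The equilibria of Corollary 8 are therefore exponentially stable, with a rate and a radius independent of $n$ and $m$.

The discontinuities of $f$ are not needed. We may smooth $f$ within distance $\kappa/2$ of its jumps and cut it off beyond the range used by the equilibria. The resulting bounded smooth function retains these equilibria, and eqn (12) holds for $|z(0)|<\kappa/2$.

## 8. CONCLUDING REMARK

We have proved that the autocorrelation matrix with zero diagonal can hold $0.54n$ random patterns as exact sign patterns of exponentially stable equilibria. One neuron serves all memory ratios in a given interval $[a_0,0.54]$.

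The result concerns existence and local stability. The attracting balls of Section 7 contain no inputs with wrong signs, and spurious memories have not been excluded. The step function is intricate, and we have not estimated the number of its pieces or the size of $n$ required. We do not claim that $0.54$ is optimal. The best constant over all output functions, and the possibility of exceeding $1/2$ with large basins of attraction, remain open.

## APPENDIX

Symbols introduced in one part of the appendix are local to that part.

### A. Proof of Theorem 2

The assertions are invariant under sign changes of the rows of $S$. We multiply the rows by independent random signs. In both models, $S$ then has independent symmetric subgaussian entries of variance one. Let $r_i^T$ be its rows. Put $a=m/n$, $\gamma=1-ka$, and $G=(\gamma I+kS^TS/n)^{-1}$. The matrix inversion identity gives

$$\gamma T+aI=SGS^T/n.\tag{A.1}$$

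*Proof of (a).* Define $G_i$ like $G$, with row $i$ omitted. The Sherman–Morrison formula gives

$$r_j^TGr_i=\frac{r_j^TG_ir_i}{1+kr_i^TG_ir_i/n}.$$

For $j\ne i$, conditionally on the rows other than $i$, the numerator is subgaussian with variance $O(n)$. Hence, outside probability $e^{-c\sqrt n}$,

$$\max_{i\ne j}|T_{ij}|\le n^{-1/4}.\tag{A.2}$$

With a similar exceptional probability, the Hanson–Wright inequality gives $r_i^TG_ir_i=\operatorname{tr}G+O(n^{3/4})$ for all $i$. So every $T_{ii}$ equals $n^{-1}\operatorname{tr}T+o(1)$.

Changing one row changes $\operatorname{tr}T$ by $O(1)$, by interlacing. The bounded differences inequality therefore concentrates $n^{-1}\operatorname{tr}T$ exponentially about its mean. By the Marchenko–Pastur theorem, applied along subsequences on which $m/n$ converges, this mean is $-\tau(m/n)+o(1)$ uniformly in $m$. This proves (a).

LEMMA A.1. *There is $c_*=c_*(a_0,\varphi)>0$ such that, outside probability $e^{-cn}$,*

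$$\|y\|_1+\|(T^\circ y)_F\|_1\ge c_*\sqrt n\,|y|\qquad\text{for all }y.$$

*Proof.* We use a net of sparse vectors, as in Rudelson and Vershynin (2008). Since $|T_{ii}|\le10$, it suffices to treat $T$ in place of $T^\circ$. Let $\varepsilon$ be small, and suppose that $|y|=1$ and $\|y\|_1+\|(Ty)_F\|_1\le\varepsilon^2\sqrt n$.

Put $\zeta=GS^Ty/\sqrt n$. By eqn (A.1),

$$\|(S\zeta)_F\|_1\le\varepsilon^2n.\tag{A.3}$$

Let $y'=y-k(S\zeta)_F/\sqrt n$, where the restricted vector is extended by zero. Then $\|y'\|_1\le2\varepsilon^2\sqrt n$. Since $\|kSGS^T/n\|\le1/2$, we also have $1/2\le|y'|\le3/2$. If $G_F$ is defined like $G$ with the rows in $F$ omitted, then

$$\zeta=G_FS^Ty'/\sqrt n.$$

Outside its $\lceil\varepsilon n\rceil$ largest coordinates, $y'$ has norm at most $2\varepsilon^{3/2}$. So $y'$ is within $2\varepsilon$ of a point $y''$ of a fixed net of $\lceil\varepsilon n\rceil$-sparse vectors with norms in $[1/4,2]$. The net has $\exp\{O(\varepsilon\log(1/\varepsilon))n\}$ points.

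Fix a net point $y''$ with support $J$, and put $\zeta''=G_FS^Ty''/\sqrt n$. The $m$ coordinates of $S^Ty''$ are independent. By the Paley–Zygmund inequality, each exceeds a constant in modulus with probability bounded below. Hence $|\zeta''|\ge c$ outside probability $e^{-cn}$.

The vector $\zeta''$ is independent of the rows in $F\setminus J$, and there are at least $\varphi n/2$ of them. The same argument therefore gives $\|(S\zeta'')_F\|_1\ge c_1n$ outside probability $e^{-c_1n}$, where $c_1$ does not depend on $\varepsilon$.

For small $\varepsilon$ this holds for all net points simultaneously. Since $|\zeta-\zeta''|\le C\varepsilon$, we obtain $\|(S\zeta)_F\|_1\ge(c_1-C\varepsilon)n$, which contradicts eqn (A.3). ■

*Proof of (b).* We correct the error in stages using previously unused coordinates, an idea of Kim and Roche (1998). A *move* adds to the residual $r$, or subtracts from it, a column of $T^\circ$ whose index lies in $F$ and has not been used before.

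Suppose that for some threshold $t\ge0$,

$$\sum_i(|r_i|-t)_+^2\le\rho^2n,\qquad \frac{\kappa}{2\sqrt n}\le\rho\le\theta.\tag{A.4}$$

We show that at most $8\rho n/c_*$ moves give the first inequality with $(t,\rho)$ replaced by $(t+\delta,\rho/2)$, where $\delta=\rho^{1/8}$. We start from $(0,\theta)$, so at most $16\theta n/c_*$ indices are ever used.

Let $\psi$ be the even function with $\psi(0)=\psi'(0)=0$ and

$$\psi''(x)=\min\{1,(|x|-t)_+^4/\delta^4\}.$$

Put $\Psi=\sum_i\psi(r_i)$. Initially $\Psi\le\rho^2n$, and each move will decrease $\Psi$. With $w_i=(|r_i|-t)_+/\delta$ and $q_i=\min(w_i^6,w_i^2)$, integration gives

$$\psi(r_i)\ge\delta^2q_i/30,\qquad|\psi'(r_i)|\le q_i^{5/6},\qquad\psi''(r_i)\le q_i^{2/3}.$$

The average of the $q_i$ is thus at most $30\rho^{7/4}$. For $y=\psi'(r)$, Jensen's inequality yields

$$\|y\|_1+\sum_i\psi''(r_i)\le C\rho^{7/6}n.\tag{A.5}$$

Until the stage is complete we have $|y|\ge\rho\sqrt n/2$, because $|y_i|\ge(|r_i|-t-\delta)_+$. The used indices contribute at most $C\sqrt{\theta n/c_*}\,|y|$ to $\|(T^\circ y)_F\|_1$. For small $\theta$, Lemma A.1 and eqn (A.5) therefore give

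$$\sum_{j\in F\text{ unused}}|(T^\circ y)_j|\ge c_*\rho n/4.$$

With the better sign, move $j$ decreases $\Psi$ by $|(T^\circ y)_j|$ minus a Taylor remainder. We have $\psi''(x+x')\le8\psi''(x)+8(x'/\delta)^4$ and $\sum_jT_{ij}^2\le100$. By eqns (A.2) and (A.5), the remainders summed over all $j$ are at most

$$C(\rho^{7/6}n+\rho^{-1/2})\le c_*\rho n/8,$$

for small $\theta$ and large $n$. Some move thus decreases $\Psi$ by at least $c_*\rho/8$. Since $\Psi\ge0$, the stage ends within $8\rho n/c_*$ moves.

We stop when $\rho<\kappa/(2\sqrt n)$. The final threshold is at most $C\theta^{1/8}\le\kappa/2$, so the final residual satisfies $\|r\|_\infty\le\kappa$. This proves (b).

*Proof of (c).* Round the coordinates of $x$ to adjacent integers, independently and without bias, and call the result $z_0$. Each coordinate of $T(z_0-x)$ is subgaussian with bounded variance. Hence, for a large constant $C_1$, some outcome has $T(z_0-x)=r'+r$ with $\|r'\|_\infty\le C_1$ and $|r|\le\theta\sqrt n$. Here $\theta$ is the constant of (b) for $\varphi=\kappa=1$. Apply (b) to $r$, and subtract the resulting vector from $z_0$. ■

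### B. Proof of Theorem 3

In this proof $C$ is absolute, while constants in $O(\cdot)$ may depend on all fixed parameters. To a pair $(u,x)$ associate $y=u+ax-\bar x\mathbf 1$, where $\bar x$ is the mean of the coordinates of $x$. Then

$$u-Wx=y-A^TAx+(m/n-a)x.\tag{B.1}$$

In the Gaussian model, select a minimizing pair, and then replace $A$ by $OA$ with $O$ an independent Haar orthogonal matrix. This preserves both $W$ and the law of $A$, and it makes the direction of $Ax$ uniform. For a large constant $B_1\ge3B$, clipping the coordinates of $Ax$ at $\pm B_1$ changes this vector by at most $\varepsilon\sqrt n$, with probability at least $0.9$.

Take an $\varepsilon\sqrt n$-net $\mathcal N$ of triples $(u,x,z)$ in $\mathcal X_n\times[-B_1,B_1]^{m-1}$, with $|\mathcal N|\le e^{C_1n}$. With probability at least $1/3$, some net point satisfies

$$|z-Ax|^2+|y-A^Tz|^2\le C\varepsilon^2n.\tag{B.2}$$

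Let $K$ be a constant to be chosen. Let $\psi$ be smooth and even, with bounded first three derivatives, such that $\psi(t)=t^2$ for $|t|\le K$ and $K^2\le\psi(t)\le t^2$ otherwise. Put

$$H=\sum_\mu\psi((z-Ax)_\mu)+\sum_i\psi((y-A^Tz)_i),\qquad H_*=\min_{\mathcal N}H.$$

For $j\le3$, the $j$th derivative of $H$ in one entry of $\sqrt nA$ is $O(n^{-j/2})$. The Gaussian Poincaré inequality gives $\operatorname{Var}H_*=O(n)$. Together with eqn (B.2), this implies $EH_*\le C\varepsilon^2n$ in the Gaussian model.

We now use Lindeberg's replacement method (see Chatterjee, 2005). For $\lambda=C_1/\varepsilon^2$, the function $-\lambda^{-1}\log\sum_{\mathcal N}e^{-\lambda H}$ is within $\varepsilon^2n$ of $H_*$. Its third derivative in each entry is $O(n^{-3/2})$. The two entry laws have the same first two moments, so replacing the entries one at a time changes its expectation by $O(\sqrt n)$ in total. The bounded differences inequality then gives $H_*\le C\varepsilon^2n$ in the binary model, outside probability $e^{-cn}$.

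It remains to pass from $\psi$ back to the square. Let $\delta$ be small in terms of $\varepsilon$ and $B_1$, and choose $K$ with $C\varepsilon^2/K^2\le\delta$. At a minimizer, at most $\delta n$ residuals exceed $K$ in modulus. Delete the corresponding rows and columns of $A$. To treat another $m$ with $|m/n-a|\le\delta$, realize both matrices as initial rows of one array, and also delete the rows they do not share. Each matrix loses at most $3\delta n$ rows and columns. For the remaining submatrix, the restricted left side of eqn (B.2) is at most $C(\varepsilon^2+B_1^2\delta)n\le C\varepsilon^2n$.

For each *fixed* choice of deleted sets, select a net point minimizing this restricted expression, and set $z=0$ on the deleted rows. The selection is independent of all deleted entries. Conditionally on it, the values $(Ax)_\mu$ on deleted rows are independent and subgaussian with variance at most $B_1^2$. The sum of their squares exceeds $\varepsilon^2n$ with probability at most

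$$2^{3\delta n}\exp\{-\varepsilon^2n/(4B_1^2)\}.$$

The same holds for the values $(A^Tz)_i$ on deleted columns. There are at most $\exp\{C\delta\log(1/\delta)n\}$ choices of deleted sets, so for small $\delta$ a union bound covers all of them.

Restoring the deleted columns changes the remaining coordinates of $Ax$ by at most $CB_1\sqrt{\delta n}$ in norm. Thus eqn (B.2) holds for the full binary matrix, with some $z$ and some pair in $\mathcal X_n$. Finally, $|y-A^TAx|\le|y-A^Tz|+2|z-Ax|$, and eqn (B.1) proves the theorem. ■

### C. Proof of Theorem 4

We use an iteration of the kind introduced by Bolthausen (2014). Put $\hat A=\sqrt{n/(m-1)}\,A$. Start from $z^{-1}=0$ and a vector $\boldsymbol g^0$ of normal quantiles, and set

$$x^t=X(\boldsymbol g^t),\qquad z^t=\hat Ax^t+\frac daz^{t-1},\qquad\boldsymbol g^{t+1}=\hat A^Tz^t-x^t.$$

For Gaussian matrices and Lipschitz $X$, the state evolution theorem (Berthier, Montanari, & Nguyen, 2017, Theorem 1 and Corollary 2) gives the following. For fixed $t$, the joint empirical distributions of $(\boldsymbol g^1,\dots,\boldsymbol g^t)$ and of $(z^0,\dots,z^t)$ converge in probability, together with their second moments, to centered Gaussian laws. Their covariances obey

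$$E\,g^{s+1}g^{t+1}=E\,z^sz^t=a^{-1}E\,X(g^s)X(g^t),$$

where $g^0$ is standard normal and independent of the other variables.

By eqn (7), all variances equal one. Let $\rho_t=E\,g^{t+1}g^t$. Expanding $X=\sum_jc_jH_j$ in orthonormal Hermite polynomials, we find

$$1-\rho_{t+1}=\frac1a\sum_jc_j^2(1-\rho_t^j)\le\frac{1-\rho_t}a\sum_jjc_j^2=\frac{EX'^2}{a}(1-\rho_t).$$

Hence $\rho_t\to1$. Let $t$ grow sufficiently slowly with $n$. Consecutive iterates then differ by $o(\sqrt n)$, and up to such errors

$$\hat Ax=(\sigma/a)z,\qquad\hat A^Tz=\boldsymbol g+x.$$

It follows that $|Ax|^2/n\to\sigma^2$ and $A^TAx=\sigma(\boldsymbol g+x)+o(\sqrt n)$. Substitution in eqn (4) gives $Wx=M\mathbf 1+\sigma\boldsymbol g-dx+o(\sqrt n)$. ■

### D. Proof of Theorem 5

Vaaler (1979) proved that every section of $[-1/2,1/2]^N$ by a linear subspace has volume at least one. Apply this to the image of $v\mapsto(Lv,\varepsilon v,\varepsilon Tv)$, with $\varepsilon=1/(2K)$. We obtain

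$$\operatorname{vol}\mathcal K\ge\det(L^TL+\varepsilon^2I+\varepsilon^2T^2)^{-1/2}.$$

Put $Y=D^{-1}-W$. Then $L=DYR$ and $I+T^2\preceq CR^2$. The matrices $DY$ and $YD$ have the same singular values, and $D^{-1}$ is bounded. Therefore

$$\operatorname{vol}\mathcal K\ge\frac{\det(I+kW)}{|\det D|\,\det(Y^2+t^2I)^{1/2}},\qquad t=C\varepsilon.\tag{D.1}$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $n^{-1}\log\det(I+kW)\ge-k^2a-o(1)$. Also $n^{-1}\log|\det D|\to E\log|X'/U'|$.

Up to a matrix of rank one and a matrix of vanishing norm,

$$-Y=A^TA-\operatorname{diag}\Lambda(g_i),\qquad\Lambda=\sigma+\sigma/X'.$$

Suppose first that the diagonal is deterministic, with limiting distribution that of $\Lambda(g)$. By Silverstein and Bai (1995), the spectral distribution then tends to a law $\nu$. For $\operatorname{Im}z>0$, its transform $s(z)=\int(x-z)^{-1}d\nu(x)$ is the unique solution in the upper half plane of

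$$s=E\left(\frac a{1+s}-\Lambda-z\right)^{-1}.\tag{D.2}$$

Our diagonal depends on $A$, but it has only $C^n$ possible values. For each fixed value, $n^{-1}\log\det(Y^2+t^2I)$ is an $O(1/n)$-Lipschitz function of $\sqrt nA$ on the set $\|A\|\le2$. Gaussian concentration for a Lipschitz extension bounds the probability of any fixed deviation by $e^{-cn^2}$. A union bound therefore gives, for our diagonal as well,

$$\frac1{2n}\log\det(Y^2+t^2I)\to\int\log|x-it|\,d\nu(x).$$

Next, for $\operatorname{Im}z>0$,

$$\int\log(x-z)\,d\nu=E\log\left(\frac a{1+s}-\Lambda-z\right)+a\log(1+s)-\frac{as}{1+s}.\tag{D.3}$$

Indeed, by eqn (D.2) both sides have derivative $-s(z)$, and their difference tends to zero as $z\to i\infty$.

At $z=0$, eqn (D.2) has the solution $s=d/\sigma$, for which $a/(1+s)=\sigma$. The derivative of its right side in $s$ at this point is $EX'^2/a<1$. The implicit function theorem gives an analytic solution near $z=0$, with derivative

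$$\frac{EX'^2/\sigma^2}{1-EX'^2/a}>0$$

at the origin. At $z=it$ with small $t>0$, this solution lies in the upper half plane, so it equals $s(it)$. Equation (D.3) now yields

$$\lim_{t\to0}\int\log|x-it|\,d\nu=E\log\frac\sigma{|X'|}+a\log\frac a\sigma-d.$$

Inserting the three estimates in eqn (D.1) and taking $K$ large proves the theorem. ■

### E. Proof of Theorem 6

Write $\Sigma-k^2a-h(p)=4c_0$ and $\tau=\tau(a)$. Steps 1–4 use the Gaussian model with $m=\lfloor an\rfloor$. Unless stated otherwise, their assertions hold with probability tending to one. By Theorem 5, fix $K$ such that

$$\operatorname{vol}\mathcal K\ge e^{n(h(p)+3c_0)}.$$

Constants $c,C$ depend only on $a$, the profile, and $K$. Further constants are chosen in the order

$$Q,\quad\chi,\quad\varphi,\quad\theta_1,\quad\eta,\quad\ell,\quad N,\quad\omega,\quad g_1,$$

each in terms of the preceding ones. The integers $Q,N$ and the number $g_1$ are large, and the others are small. None depends on $n$.

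We magnify the state of Theorem 4 by $1/\omega$:

$$u^*=U(\boldsymbol g)/\omega,\qquad b^*=(X(\boldsymbol g)+kU(\boldsymbol g))/\omega.$$

By eqn (6), $u^*=Tb^*+o(\sqrt n)$. The curve $g\mapsto(U(g),X(g)+kU(g))/\omega$ consists of the graphs of two piecewise linear functions, $G_+$ for $g\ge g_0$ and $G_-$ for $g<g_0$. Extend them linearly to $\mathbb R$. Their Lipschitz constants do not depend on $\omega$.

**Step 1. Candidate states.** By averaging, some translate of $Q^{-1}\mathbb Z^n$ has at least $Q^n\operatorname{vol}\mathcal K$ points in $\mathcal K$. By Theorem 2(c), we can shift these points by a common vector so that each resulting point $v$ satisfies

$$b^*+v\in Q^{-1}\mathbb Z^n,\qquad\|Lv\|_\infty\le\frac12+\frac CQ,\qquad\|v\|_\infty,\|Tv\|_\infty\le2K.\tag{E.1}$$

The difference $w$ of two such points lies in $\mathcal D=Q^{-1}\mathbb Z^n\cap[-2K,2K]^n$ and satisfies $\|Tw\|_\infty\le2K$.

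A vector of $\mathcal D$ within distance $\rho\sqrt n$ of $\mathbb R\mathbf 1$ is constant outside at most $4Q^2\rho^2n$ coordinates. For small $\rho=\rho(Q)$ there are at most $e^{c_0n}$ such vectors. Greedy selection therefore gives a set $\mathcal C$ of points satisfying eqn (E.1), with

$$|\mathcal C|\ge Q^ne^{n(h(p)+2c_0)},\tag{E.2}$$

whose differences are all at distance at least $\rho\sqrt n$ from $\mathbb R\mathbf 1$.

LEMMA E.1. *For every $\eta\in(0,1/4)$ there is $\ell\in(0,1)$ such that, with probability tending to one, every $w\in\mathcal D$ at distance at least $\rho\sqrt n$ from $\mathbb R\mathbf 1$ has at most $\eta n$ coordinates with $|(Tw)_i|\le\ell$.*

*Proof.* Here constants may also depend on $Q$ and $\rho$, but not on $\ell$. We use the following standard bound. For a uniform point on a unit sphere in dimension $n-1$ or $n-2$, its projection onto $j\le n/2$ dimensions lies in a given ball of radius $t$ with probability at most $C^nt^j$.

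Let $O$ be Haar distributed among the orthogonal matrices fixing $\mathbf 1$. Then $OTO^T$ has the same law as $T$. Let $P$ be the projection onto $\mathbf 1^\perp$. The limiting spectral law of $T$ is not a point mass. So we may condition on a matrix $T$ such that, for every real $t$, the operator $PTP-t$ on $\mathbf 1^\perp$ has at least $cn$ eigenvalues of modulus at least $c$.

Fix $w$, put $w'=O^Tw$, and let $r$ be the distance of $Tw'$ from $\operatorname{span}(\mathbf 1,w')$. The vector $Pw'$ is uniform on a sphere of radius at least $\rho\sqrt n$. If $r\le\sqrt{\ell n}$, then

$$|(PTP-t)Pw'+\bar wPT\mathbf 1|\le2\sqrt{\ell n}$$

for some $t$ in a grid of $O(\ell^{-1/2})$ values, where $\bar w$ is the mean of $w$. This confines a $cn$-dimensional projection of $Pw'$ to a fixed ball of radius $C\sqrt{\ell n}$. Its probability is at most $C^n\ell^{cn}$.

Given $w'$ with $r>\sqrt{\ell n}$, the vector $OTw'$ is a fixed vector plus a uniform vector of length $r$ in $\{\mathbf 1,w\}^\perp$. Suppose that its coordinates in a given set $J$ of size $\lceil\eta n\rceil$ are at most $\ell$ in modulus. Then its projection onto $\mathbb R^J\cap\{\mathbf 1,w\}^\perp$ has norm at most $\ell\sqrt n$. This has probability at most $C^n\ell^{(\eta n-2)/2}$.

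There are at most $C^n$ pairs $(w,J)$, so a union bound succeeds for small $\ell$. ■

**Step 2. The step function.** We label short intervals cyclically, as in quantization index modulation (Chen & Wornell, 2001), and let the frequency vary with position.

Choose an integer $J>2K/\ell+1$ and numbers $\nu_0,\dots,\nu_{J-1}\in(1,2)$ with pairwise irrational ratios. On the *block* $[j\ell,(j+1)\ell)$, $j\in\mathbb Z$, define

$$\operatorname{ph}(u)=\lfloor N\nu_{j\bmod J}\rfloor\,u/\ell\pmod 1.$$

Each block consists of whole *periods* of this phase. Their lengths lie between $\ell/(2N)$ and $\ell/N$.

Let $Q'=Q+C_1$, where the integer $C_1$ is fixed in Step 4 and does not depend on $Q$. Divide $[0,1)$ into $2Q'$ arcs with labels $(\pm,r)$, $r\in\mathbb Z/Q'\mathbb Z$. Arcs with sign $+$ have length $(1-p)/Q'$, and arcs with sign $-$ have length $p/Q'$. These arcs divide each period into *cells*. The *level* of a cell with label $(\pm,r)$ and left endpoint $u_0$ is $j/Q$, where $j$ is the unique integer with

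$$j\equiv r\pmod{Q'},\qquad-Q'/2<j-QG_\pm(u_0)\le Q'/2.\tag{E.3}$$

Each cell contains two closed intervals, which we call targets. The *ordinary target* occupies the relative positions $[2\chi,1-\chi]$ of the cell. The *control target* is centered at relative position $\chi/2$ and has phase length $q=\chi p/(16Q')$. Put

$$\lambda=\frac{\chi p\ell}{8NQ'},\qquad\Delta=\frac\lambda\tau.\tag{E.4}$$

Since $p<1/2$, every cell has length at least $4\lambda/\chi$. Every control target has length at most $\lambda/2$.

In each cell, place three adjacent intervals of length $\lambda$, with the middle one concentric with the control target. Define $\beta$ to be the level plus $\Delta$ on the left interval, the level minus $\Delta$ on the right interval, and the level on the rest of the cell. Both targets are then at distance at least $\lambda/4$ from every jump.

Retain only the blocks that meet

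$$\Bigl[\frac{\min U}{2\omega},\ \frac2\omega\max_{|g|\le g_1}U(g)\Bigr].$$

For small $\omega$ they lie in $(1,\infty)$. Set $\beta=0$ elsewhere on $[0,\infty)$, and extend it as an odd function.

Let $F=\{i:i\le\varphi n\}$. Neurons in $F$ use control targets, and all others use ordinary targets. Let $\Gamma_i$ be the set of pairs $(u,b)$ such that $u$ lies in the target for neuron $i$ of a retained cell and $b$ is the level of that cell.

**Step 3. Matching the labels.** Put $\alpha=N^{-1/2}$ and $t=\omega\alpha$. Let $A_1$ be an independent copy of $A$. The matrix $A'=\sqrt{1-t^2}A+tA_1$ has the same law as $A$. Define $W',R',T'$ from it.

We have $T'-T=R'(W'-W)R$, and $W'-W=t(A_1^TA+A^TA_1)+O(t^2)$ in operator norm. Put

$$x=\omega Rb^*=X(\boldsymbol g)+o(\sqrt n),\qquad\xi=R(A_1^TA+A^TA_1)x,$$

$$u(v)=u^*+Tv+\alpha\xi.$$

Then, simultaneously for all $v\in\mathcal C$,

$$|u(v)-T'(b^*+v)|\le C\omega\sqrt n.\tag{E.5}$$

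Given $A$, the vector $\xi$ is centered Gaussian. For $y=y_\perp+sx$ with $y_\perp\perp x$, the variance of $y^T(A_1^TA+A^TA_1)x$ equals

$$\frac1n\left(|Ax|^2|y_\perp|^2+|x|^2|Ay_\perp+2sAx|^2\right).$$

Since $|x|^2/n\to a$ and $|Ax|^2/n\to\sigma^2>0$, this lies between $c|y|^2$ and $C|y|^2$. Both $R$ and $R^{-1}$ are bounded, so the covariance of $\xi$ lies between $c_1^2I$ and $CI$ for a constant $c_1>0$. On an enlarged probability space we can therefore write $\xi=c_1\zeta+\zeta'$, where $\zeta$ is standard normal and independent of $(A,\zeta')$. We condition on $(A,\zeta')$.

For $v\in\mathcal C$, give neuron $i$ the label formed by the branch of $g_i$ and the residue of $Q(b_i^*+v_i)$ modulo $Q'$. Say that $i$ is a *hit* for $v$ if $\operatorname{ph}(u_i(v))$ lies in the phase interval of its target with that label. This event depends only on $\zeta_i$.

The length $q_i$ of this phase interval does not depend on $v$. It equals $q$ for $i\in F$. Otherwise it equals $(1-3\chi)(1-p)/Q'$ or $(1-3\chi)p/Q'$, according to the branch. Choose $Q,\chi,\varphi$ so that each of $\log(Q'/Q)$, $-\log(1-3\chi)$, and $\varphi\log(16/(\chi p))$ is at most $c_0/4$. The fraction of neurons on the branch $-$ tends to $p$. Hence eqn (E.2) gives

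$$\mu:=|\mathcal C|\prod_iq_i\ge e^{c_0n}.$$

As $N\to\infty$, the law of $\operatorname{ph}(u+c_1\alpha\zeta_i)$ tends to the uniform law, uniformly in $u$. Likewise, uniformly over $\ell<|u-u'|\le2K$, the pair

$$\bigl(\operatorname{ph}(u+c_1\alpha\zeta_i),\ \operatorname{ph}(u'+c_1\alpha\zeta_i)\bigr)$$

tends to the uniform law on the torus. To see this, discard the event $|c_1\alpha\zeta_i|>\ell$, whose probability tends to zero. The remaining range of $\zeta_i$ splits into a bounded number of intervals, on each of which the two points stay in fixed blocks with different $\nu_j$. On such an interval, a fixed nontrivial character of the torus is an exponential in $\zeta_i$ with frequency of order $N\alpha=\sqrt N$, because the ratio of the two $\nu_j$ is irrational. Its integral against the normal density tends to zero, by integration by parts. Weyl's criterion gives the assertion, and the case of one point is the same.

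For large $N$, the probability of a hit thus lies between $q_ie^{-\eta}$ and $q_ie^\eta$. If $|(T(v-v'))_i|>\ell$, the probability of a hit for both $v$ and $v'$ is at most $q_i^2e^\eta$. By Lemma E.1, for $v\ne v'$ this covers all but $\eta n$ neurons.

Let $Z$ be the number of $v\in\mathcal C$ for which every neuron is a hit. Since $q_i\ge q$,

$$EZ\ge\mu e^{-\eta n},\qquad EZ^2\le\mu e^{\eta n}+\mu^2e^{\eta n}q^{-2\eta n}.$$

The Cauchy–Schwarz inequality gives

$$\Pr(Z>0)\ge\tfrac12\exp\{-\eta n(3+2\log(1/q))\}.$$

We strengthen this by concentration, as in Frieze (1990). Let $Y$ be the minimum over $v\in\mathcal C$ of the number of neurons that are not hits. Changing one $\zeta_i$ changes $Y$ by at most one. The bounded differences inequality gives $\Pr(Y=0)\le\exp\{-2(EY)^2/n\}$. For small $\eta$ it follows that $EY\le\theta_1n/2$. A second application shows that $Y\le\theta_1n$ with probability tending to one. Fix a minimizing $v$.

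**Step 4. The remaining error.** Call neuron $i$ *regular* if $|g_i|\le g_1$, if $g_i$ is at distance at least $\sqrt\omega$ from the break points of $U$, and if $|\alpha\xi_i|\le1/Q$.

Let $i$ be regular, and let $G$ be the function $G_\pm$ of its branch. For small $\omega$, all points within $2K+2$ of $u_i^*$ lie in retained blocks, and $G$ is linear there with slope $D_{ii}+k$. Hence

$$b_i^*+v_i-G(u_i^*+(Tv)_i)=(Lv)_i.$$

In the period containing $u_i(v)$, consider the cell with the label of neuron $i$. For $N\ge Q$, its left endpoint $u_0$ is within $2/Q$ of $u_i^*+(Tv)_i$. By eqn (E.1),

$$|Q(b_i^*+v_i)-QG(u_0)|\le Q/2+C.$$

We take $C_1>2C$. By eqn (E.3), the level of this cell is then exactly $b_i^*+v_i$. So the pair $(u_i(v),b_i^*+v_i)$ belongs to $\Gamma_i$ if $i$ is a hit, and it is within $\ell/N$ of $\Gamma_i$ otherwise.

Every point of the magnified curve with $|g|\le g_1$ is within distance $C$ of $\Gamma_i$. For an irregular neuron, the distance of its pair from $\Gamma_i$ is therefore at most

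$$C\bigl(1+|\alpha\xi_i|+(|g_i|-g_1)_+/\omega\bigr).$$

The mean square distance over all neurons is thus at most

$$\frac{\theta_1\ell^2}{N^2}+\frac Cn\sum_{i:\,|\alpha\xi_i|>1/Q}(1+\alpha^2\xi_i^2)+C\left[\sqrt\omega+\Pr(|g|>g_1)+\frac{E(|g|-g_1)_+^2}{\omega^2}\right]+o(1).$$

Given $A$, the second term has expectation at most $Ce^{-cN/Q^2}$. For large $N$ it is at most $\theta_1\ell^2/N^2$ with probability at least $0.9$. We next take $\omega$ small and then $g_1$ large, so that the third term obeys the same bound and $\omega\le\sqrt{\theta_1}\,\ell/N$.

Move each pair to a nearest point of $\Gamma_i$. By eqn (E.5), with probability at least $3/4$ there are vectors $u,b$ with $(u_i,b_i)\in\Gamma_i$ for all $i$ and

$$|u-T'b|\le C\sqrt{\theta_1}\,\frac\ell N\sqrt n.\tag{E.6}$$

**Step 5. An exact equilibrium for binary patterns.** Apply Theorem 3 and eqn (6) to the deterministic compact sets

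$$\mathcal X_n=\{(u,b-ku):(u_i,b_i)\in\Gamma_i\text{ for all }i\}.$$

For $|m/n-a|\le\delta$, outside probability $e^{-c'n}$ with some $c'>0$, eqn (E.6) holds in the binary model with $T$ in place of $T'$. The constant $C$ changes only by an absolute factor.

Let $\theta$ be the constant of Theorem 2 for $a_0=a/2$, our $\varphi$, and $\kappa=\tau/24$. By eqn (E.4), the ratio $\Delta/(\ell/N)$ does not depend on $\ell$ or $N$. Hence $\theta_1$ can be fixed, in terms of $Q,\chi,\varphi$ alone, so that $r=u-Tb$ satisfies $|r|\le\theta\Delta\sqrt n$.

Theorem 2(b) gives $z\in\{-1,0,1\}^n$, supported in $F$, with $\|T^\circ z-r/\Delta\|_\infty\le\tau/24$. After decreasing $\delta$, Theorem 2(a) gives $|T_{ii}+\tau|\le\tau/12$. The vector $u^e=T(b+\Delta z)$ therefore satisfies

$$|u_i^e-(u_i-\lambda z_i)|\le\lambda/8\qquad\text{for all }i.$$

By Step 2, $\beta$ equals $b_i+\Delta z_i$ on the open interval of radius $\lambda/4$ about $u_i-\lambda z_i$. Thus $\beta(u^e)=b+\Delta z$. By Theorem 1, $u^e$ is an equilibrium. Its coordinates lie in retained blocks, so it stores $\mathbf 1$ with margin $\lambda/8$.

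The function $\beta$ is deterministic, and the argument applies to each pattern after the sign change of Section 2. A union bound over the $m$ patterns proves the theorem. ■

### F. Proof of Theorem 7

Let $Y$ be a positive Lipschitz function with $EY'>0$, and put

$$m_0=EY,\quad m_1=EY',\quad r=EY^2-m_0^2-m_1^2,\quad V=EY'^2-m_1^2.$$

For $0<d<a$, $\sigma=a-d$, and a constant $c\ge0$, define

$$\lambda=\frac{\sigma+d^2}{m_1},\qquad U=\lambda Y+c,\qquad M=\frac{EU}{1-d},\qquad X=\frac{M+\sigma g-U}{d}.$$

Then $EX=M$ and $EX'=-d$. Gaussian integration by parts gives

$$EX^2=M^2+d^2+\frac{\lambda^2r}{d^2},\qquad EX'^2=d^2+\frac{\lambda^2V}{d^2}.$$

Increasing $c$ increases $M$ without bound and changes no derivative. Hence some $c\ge0$ makes $X$ a profile, with positive potential $U$ and with $\Sigma>k^2a$, provided that

$$\lambda^2\left(\frac{m_0^2}{(1-d)^2}+\frac r{d^2}\right)<a-d^2,\tag{F.1}$$

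$$\frac{\lambda^2V}{d^2}<a-d^2,\tag{F.2}$$

$$\Sigma=\log\frac\lambda\sigma+E\log|Y'|+a\log\frac\sigma a+d>\frac a{100}.\tag{F.3}$$

We first verify these conditions for

$$Y(g)=\begin{cases}g+\frac12&g\ge0,\\[2pt] \frac12e^{2g}&g<0.\end{cases}$$

Direct integration gives

$$m_1=\tfrac12+e^2\Phi(-2)\approx0.668102,\qquad EY'^2=\tfrac12+e^8\Phi(-4)\approx0.594411,$$

$$m_0=\frac1{\sqrt{2\pi}}+\frac{m_1}2\approx0.732993,\qquad EY^2=\frac12+\frac1{\sqrt{2\pi}}+\frac{EY'^2}4\approx1.047545.$$

Thus $r\approx0.063906$ and $V\approx0.148050$. Also $E\log Y'=-\sqrt{2/\pi}$.

*The range $0.395<a\le0.54$.* Take $d=0.395$. The two sides of eqn (F.1) have the following values at the ends of the range.

| $a$ | left side | right side |
|---|---|---|
| $0.395$ | $<0.103$ | $0.238975$ |
| $0.54$ | $<0.382$ | $0.383975$ |

The left side minus the right side is convex in $a$, so eqn (F.1) holds throughout. It implies eqn (F.2), because $V/d^2<0.95$ while the factor in parentheses in eqn (F.1) exceeds $1.87$.

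At $a=0.54$,

$$\Sigma\approx1.13377-0.79788-0.71001+0.395>0.02.$$

With $d$ fixed,

$$\frac{\partial\Sigma}{\partial a}=\frac1{\sigma+d^2}-\frac{1-d}{\sigma}+\log\frac\sigma a<0,$$

since $\sigma\le0.145<d(1-d)$. Hence $\Sigma>0.02$ on the whole range, which proves eqn (F.3).

*The range $0<a\le0.395$.* Let $d$ increase to $a$, and put $t=a/(1-a)<0.66$. The ratios of the left to the right sides of eqns (F.1) and (F.2) tend to

$$\frac{m_0^2t^3+rt}{m_1^2}<0.45\qquad\text{and}\qquad\frac{Vt}{m_1^2}<0.23.$$

Moreover, $\Sigma=(1-a)\log(1/\sigma)+O(1)\to\infty$. All three conditions therefore hold for $d$ close to $a$.

Finally, fix $a$ and $d$ as above, and approximate $Y$ by continuous piecewise linear functions $Y_j$. Let $Y_j=Y$ on $[0,\infty)$, let it interpolate $Y$ with mesh $1/j$ on $[-j,0]$, and give it slope $-1$ on $(-\infty,-j]$. Then $Y_j>0$, $|Y_j'|\le1$, and $\bigl|\log|Y_j'(g)|\bigr|\le2|g|+2$.

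By dominated convergence, all quantities in eqns (F.1)–(F.3) converge to their values for $Y$. The turning point of $Y_j$ is $g_0=-j$, and $h(\Phi(-j))\to0$. For large $j$, eqns (F.1), (F.2), and (11) thus hold strictly. Since $\lambda/\sigma$ is strictly increasing in $d$, an arbitrarily small change of $d$ ensures that no slope of $U$ equals $\sigma$. The resulting profile is admissible. ■
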